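# Adaptive Conformal Regression at the Mutual Information Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conformal interval has good local coverage when its score carries little information about the input. Deutschmann, Rigotti and Rodríguez Martínez therefore proposed to tune rescaled scores by minimizing this mutual information. We determine what tuning can deliver from finite data. The minimization itself is impossible in general, but its goal is attainable. Given $M$ rescaled scores and $N$ calibration points, we construct intervals whose conditional miscoverage has expected Kullback–Leibler divergence from the target level at most
$$\min_{j\le M}\mathrm{MI}(X,s_j)+\frac{\log M+O(\log^3N)}{N}.$$
No assumption on smoothness, densities or dimension is needed, and both leading constants are minimax optimal. The intervals have global coverage at least $1-\alpha$ and satisfy the usual PAC bound of split conformal prediction. The result extends to parametric families of localizers, still with constant one on the mutual information.

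## 1 Introduction

Conformal prediction turns a regression model into prediction intervals with a prescribed average coverage [2]. Coverage at each input cannot be guaranteed in a useful, distribution-free way [3, 4]. A standard way to improve it is to divide the absolute error by a local scale $\sigma(X)$ before calibrating [5, 6]. The outcome then depends on the embedding, kernel and bandwidth that define $\sigma$.

Deutschmann, Rigotti and Rodríguez Martínez [1] gave a principle for making these choices. They proved that, for a fixed score $s$, miscoverage on any input region of probability $\rho$ is at most
$$\alpha+\sqrt{1-e^{-\mathrm{MI}(X,s)}}\big/\rho, \tag{1}$$
and they tuned the localizer by minimizing an estimate of $\mathrm{MI}(X,s)$. Their Jackknife+ scheme reuses the calibration set and has global coverage $1-2\alpha$. It comes with no guarantee that tuning approaches the best value of (1), and they leave calibration-conditional (PAC) coverage open.

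We ask whether a procedure that sees only calibration data can match the local coverage guarantee of an oracle that knows the score of least mutual information. It can, at an asymptotic price of exactly $(\log M)/N$. The procedure never estimates a mutual information. It averages the conformal p-values of the candidate scores, and learns their weights from whether each calibration point was covered.

### 1.1 Contributions

- We show that the mutual information cannot be minimized from data, even over two candidates (Proposition 2).
- We prove that conformal p-values forecast conditional miscoverage, at all thresholds at once, with error at most $\mathrm{MI}+O(\log^2n/n)$ (Theorem 4).
- We combine these forecasts into intervals that attain the best mutual information bound, with finite-sample global and PAC coverage (Theorems 6 and 7).
- We prove a lower bound with the same leading constants (Theorem 8). We also show that the fast rate is lost if only the target quantile of the score is independent of the input (Proposition 3).

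### 1.2 Related Work

**Score–input independence.** Laplante [7] relates conditional coverage to scores that are independent of the input. Cotton [8] identifies the residual–input mutual information as the log-score regret of using a single residual law. These are population statements. Our concern is the finite-sample cost of not knowing which score to use.

**Learning conditional coverage.** Localized conformal prediction [9] has conditional coverage rates under regularity conditions [10, 11]. Quantile regression gives guarantees over a prescribed class of covariate shifts [12], and controls mean squared coverage error when the conditional distribution functions are Lipschitz [13]. Braun et al. [14] estimate lower bounds on the loss that we use. The closest selection result is that of Zhou et al. [15], who prove consistency given a uniformly convergent estimator of the conditional coverage function. We need no such estimator.

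**Aggregation.** For fully specified densities, constant-one oracle inequalities follow from progressive Bayesian mixtures [16]. Here the law of each score is unknown and cannot be learned in Kullback–Leibler divergence. Updating a posterior on one bit, observed at an adaptively chosen threshold, goes back to probabilistic bisection [17] and dose finding [18]. Choosing the prediction so that total weight cannot grow is the idea of defensive forecasting [19]. Related multiplicative-weights schemes solve hypothesis selection in total variation [20, 21]. The proof of Theorem 4 adapts the offset argument of [22, 23].

### 1.3 Definitions

Inputs lie in an arbitrary measurable space $\Omega_X$. A predictor $\mu$ and *scale functions* $\sigma:\Omega_X\to(0,\infty)$ are fixed using independent training data. Write $S=|y-\mu(X)|$. The calibration points $Z_i=(X_i,S_i)$, $i\le N$, and the test point $Z=(X,S)$ are i.i.d.

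Our only distributional assumption rules out ties: **the law of $S$ given $X=x$ has no atoms.** Thus
$$m(x,q)=\mathbb P(S>q\mid X=x)$$
decreases continuously from $1$ to $0$ as $q$ runs over $[0,\infty]$.

A *rule* is a measurable function $q:\Omega_X\to[0,\infty]$, and its interval is $\mu(x)\pm q(x)$. A *procedure* is a possibly randomized map from calibration data to rules. The target miscoverage is $\alpha\in(0,1/2]$. We set
$$I(\sigma)=\mathrm{MI}\big(X,\,S/\sigma(X)\big),\qquad \mathrm{kl}(u\|v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}.$$
Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences. All proofs are in the supplementary material.

## 2 Local Coverage and the Mutual Information Criterion

### 2.1 Measuring Local Coverage

**Definition 1 (Coverage divergence).** For a rule $q$, let
$$K(q)=\mathbb E_X\,\mathrm{kl}\big(m(X,q(X))\,\big\|\,\alpha\big).$$

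This is the KL-ERT of [14]. It vanishes exactly when $q(X)$ is a conditional $(1-\alpha)$-quantile of $S$, and it is at least twice the mean squared conditional coverage error. For a random rule $\hat q$, we compute $K(\hat q)$ with the rule held fixed. Randomizing between intervals that are too wide and too narrow therefore does not help.

**Proposition 1 (Coverage on every region).** *If $\mathbb EK(\hat q)\le\varepsilon$, then every measurable $\omega$ with $\mathbb P(X\in\omega)=\rho>0$ satisfies*
$$\mathbb P\big(S>\hat q(X)\mid X\in\omega\big)\le\alpha+\sqrt{2\alpha\varepsilon/\rho}+2\varepsilon/\rho .$$

An oracle can use $q=t\sigma$, where $t$ is the population $(1-\alpha)$-quantile of $S/\sigma(X)$. Then $K(q)$ is the mutual information between $X$ and the coverage indicator, so data processing gives $K(q)\le I(\sigma)$. With Proposition 1, this sharpens (1) for small $I(\sigma)$: it is informative down to regions of probability of order $I(\sigma)$ rather than $\sqrt{I(\sigma)}$. Our benchmark is $\min_jI(\sigma_j)$.

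### 2.2 Two Obstacles to Tuning

The direct route to this benchmark is to find the minimizing scale function. That cannot be done in general.

**Proposition 2 (Mutual information cannot be minimized).** *For every $N$ and $\eta>0$, there are two scale functions on $[0,1]$ with the following property. For every method of selecting one of them from $N$ points, there is a distribution under which one has $I=0$, the other has $I=\infty$, and the latter is selected with probability at least $1/2-\eta$.*

One might instead look only at the level $\alpha$, and compete with the smallest coverage divergence among some candidate rules. That benchmark cannot be approached at a fast rate.

**Proposition 3 (One correct quantile gives a slow rate).** *Let $N\alpha\ge1$. There is a finite input space on which, for every procedure, some distribution satisfies both of the following: one of the constant rules $q\equiv1$, $q\equiv2$ has $K(q)=0$, and*
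$$\mathbb EK(\hat q)\ge\tfrac1{400}\sqrt{\alpha/N}.$$

By contrast, we obtain a rate of $1/N$, up to logarithms, when one candidate score is independent of the input.

## 3 Theoretical Results: Mixtures of Rescaled Conformal p-Values

### 3.1 Conformal p-Values as Miscoverage Forecasts

**Definition 2 (Forecast).** A *forecast* is a measurable function $p(x,q)$ on $\Omega_X\times[0,\infty)$ that is non-increasing and right-continuous in $q$, with values in a compact subinterval of $(0,1)$. Its error is
$$D(p)=\mathbb E_X\sup_{q\ge0}\mathrm{kl}\big(m(X,q)\,\big\|\,p(X,q)\big).$$

This is a conditional, population version of the Berk–Jones statistic [24]. The supremum lets us consult the forecast at a threshold that depends on the input and on the data.

A scale function and $n\ge0$ calibration points define a forecast through a slightly modified conformal p-value:
$$\hat p_{\sigma,n}(x,q)=\frac{1+\#\{i\le n:\ S_i/\sigma(X_i)>q/\sigma(x)\}}{n+2}. \tag{2}$$

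**Theorem 4 (Error of conformal p-values).** *For every $\sigma$ and $n\ge0$,*
$$\mathbb E\,D(\hat p_{\sigma,n})\le I(\sigma)+C\,\frac{\log^2(n+2)}{n+2}.$$

Empirical distribution functions fluctuate at scale $n^{-1/2}$, so one might expect an additional term $\sqrt{I(\sigma)/n}$. It is absent because, at a given input, data processing cannot be nearly tight at two very different thresholds. Its slack absorbs the fluctuations.

### 3.2 Mixing Forecasts with Coverage Feedback

We process the calibration points in order. In round $t$ we have forecasts $p_{1,t},\dots,p_{M,t}$ determined by $Z_1,\dots,Z_{t-1}$. All take values in a deterministic compact subinterval of $(0,1)$. Put
$$h=\sqrt{(\log3)/N},\qquad a=(\sqrt\alpha-h)^2,\qquad b=(\sqrt\alpha-2h)^2 .$$
We add two constant forecasts, equal to $\alpha$ and $b$, which we call *guards*. Each guard starts with weight $1/3$, and each other forecast with weight $1/(3M)$. The rule of round $t$ is
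$$q_t(x)=\min\Big\{q\in[0,\infty]:\ \sum_ew_{e,t}\,p_{e,t}(x,q)\le a\Big\}, \tag{3}$$
where $e$ runs over all $M+2$ forecasts and $p(x,\infty)=0$ by convention.

We then observe the miss indicator $B_t=\mathbf 1\{S_t>q_t(X_t)\}$ and update the weights by Bayes' rule on this bit. Algorithm S.1 gives the details. For a test input we use $\hat q=q_T$, with $T$ drawn afresh and uniformly from $\{1,\dots,N\}$.

The mixture always predicts a miss with probability $a$. If the true conditional miscoverage were often far from $a$, an accurate forecast would gain weight exponentially fast. This cannot continue, because no weight exceeds one.

**Proposition 5 (Guarantees for the mixture).** *Let $N\alpha\ge5$. Then:*

1. *$b\le\mathbb P(S>\hat q(X))\le\alpha$.*
2. *For $\alpha'\in(\alpha,1)$, the calibration-conditional miscoverage $\mathbb P(S>\hat q(X)\mid Z_1,\dots,Z_N)$ is at least $\alpha'$ with probability at most $e^{-N\mathrm{kl}(\alpha\|\alpha')}$.*
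3. $\displaystyle\mathbb EK(\hat q)\le\min_{j\le M}\frac1N\sum_{t=1}^N\mathbb ED(p_{j,t})+\frac{\log M+37}N.$

Averaging p-values can in general double the miscoverage [25]. The guards prevent this by controlling the realized frequency of misses, a guarantee of the kind introduced in [26]. The proposition allows arbitrary forecasts, so it also applies to kernel-weighted empirical distributions kept away from $0$ and $1$.

### 3.3 Global and Local Coverage Guarantee

**Theorem 6 (Main result).** *Let $\sigma_1,\dots,\sigma_M$ be any scale functions and let $N\alpha\ge5$. Run Algorithm S.1 with $p_{j,t}=\hat p_{\sigma_j,t-1}$. Then*
$$\boxed{\ \mathbb EK(\hat q)\le\min_{j\le M}I(\sigma_j)+\frac{\log M+C\log^3N}{N}.\ } \tag{4}$$
*The interval has global coverage at least $1-\alpha$. With probability at least $1-\delta$, its calibration-conditional coverage is at least $1-\alpha-\sqrt{\log(1/\delta)/(2N)}$.*

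The last statement is Vovk's bound [3] for split conformal prediction with all $N$ points and no tuning.

Suppose one candidate score is independent of the input. By Proposition 1, the coverage deficit on every region of probability $\rho$ is then at most of order $\sqrt{\alpha/(N\rho)}+1/(N\rho)$, up to logarithms. This is the accuracy of calibrating on that region alone, although the region is never specified.

Two extensions follow from the same proof.

- Rescaling can be replaced by any scores $g_j(X,S)$ that are continuous and strictly increasing in $S$.
- Scales can be learned from calibration errors, as advocated in [1]. In round $t$, fit $\sigma_{j,t}$ on the first $\lfloor t/2\rfloor$ points and compute (2) from the other past points. Theorem 4 applies conditionally, so (4) holds with $N^{-1}\sum_t\mathbb EI(\sigma_{j,t})$ in place of $I(\sigma_j)$.

### 3.4 Continuous Families of Localizers

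For a family $\Sigma$ of scale functions, let $\Pi(n)$ be the largest number of orderings, with ties allowed, of $s_1/\sigma(x_1),\dots,s_n/\sigma(x_n)$ as $\sigma$ ranges over $\Sigma$. The maximum is over all $n$ points with $s_i>0$. For uncountable $\Sigma$ we assume the usual measurability conditions of empirical process theory.

**Theorem 7 (Infinite families).** *For $N\alpha\ge18$, Algorithm S.2 has global coverage at least $1-\alpha$, satisfies the PAC bound of Theorem 6 with $\lfloor N/3\rfloor$ in place of $N$, and satisfies*
$$\mathbb EK(\hat q)\le\inf_{\sigma\in\Sigma}I(\sigma)+C\,\frac{\log N\cdot\log\big(N\,\Pi(N)\big)}{N}.$$

No continuity of $\sigma\mapsto I(\sigma)$ is required. The algorithm discretizes $\Sigma$, and the bound holds even if $I$ is infinite at every retained scale function.

To bound $\Pi$, recall that $k\ge d$ polynomials of degree at most $r$ in $d$ variables have at most $(8erk/d)^d$ sign patterns [27].

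- For $\sigma_\theta(x)=\exp\langle\theta,\phi(x)\rangle$ with $\theta\in\mathbb R^d$, the remainder is $O(d\log^2N/N)$.
- For Nadaraya–Watson scales built from $n_0$ training points with kernel $(1+|A(x-x')|^2)^{-1}$, the scale is a rational function of $A$ of degree at most $2n_0$. Tuning all $d$ entries of $A$ costs $O(d\log N\log(Nn_0)/N)$.

## 4 Optimality

**Theorem 8 (Matching lower bound).** *Fix $\alpha$ and $\eta\in(0,1)$. There are $c_1,c_2>0$, depending only on these, such that the following holds whenever $\iota\ge0$ and $\iota+(\log M)/N\le c_1$. There are $M$ scale functions on a finite input space such that, for every procedure, some distribution with $\min_jI(\sigma_j)\le\iota$ has*
$$\mathbb EK(\hat q)\ge(1-\eta)\Big(\iota+\frac{\log M}N\Big)-\frac{c_2}N .$$

The lower bound also applies to procedures with no global coverage guarantee. Together with Theorem 6, it identifies the minimax coverage divergence for the worst family of $M$ scale functions as
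$$(1+o(1))\Big(\iota+\frac{\log M}N\Big)\qquad\text{whenever}\qquad\frac{\log^3N}N\ll\iota+\frac{\log M}N\ll1 ,$$
with $\alpha$ fixed.

## 5 Limitations and Risks

**Relative guarantee.** The bound is useful when some candidate has mutual information small compared with $\alpha$. It does not certify that such a candidate exists. It is also a bound in expectation: our PAC statement concerns global coverage only.

**Lower-order terms.** We do not claim that the powers of $\log N$ are optimal. We have not optimized $C$ or evaluated the method empirically. Algorithm S.1 takes time polynomial in $M$ and $N$, but Algorithm S.2 can take time exponential in the number of parameters.

**Risks.** The global and PAC guarantees average over $T$, so they do not certify a single frozen round. Infinite intervals can occur, with probability at most $\mathbb EK(\hat q)/\alpha$. Our results concern a new procedure and do not analyze the Jackknife+ intervals of [1].

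## 6 Conclusions

Score–input mutual information is an attainable benchmark for local coverage, even though it cannot be minimized from data. A mixture of conformal p-values reaches it with leading constant one, pays the optimal $(\log M)/N$ for tuning, and keeps finite-sample global coverage. It remains open whether a procedure without randomization has all these properties.

---

# Supplementary Material

## S.1 Algorithms

Every forecast, including each guard, is extended by $p(x,0-)=1$ and $p(x,\infty)=0$. We write $p(x,\infty-)$ for its limit as $q\to\infty$.

**Algorithm S.1 (Mixture with coverage feedback).** Initialize the weights as in Section 3.2. For $t=1,\dots,N$:

1. Define $q_t$ by (3), and let $q=q_t(X_t)$.
2. Set $r_{e,t}=\theta\,p_{e,t}(X_t,q-)+(1-\theta)\,p_{e,t}(X_t,q)$, using the smallest $\theta\in[0,1]$ for which $\sum_ew_{e,t}r_{e,t}=a$.
3. If $B_t=1$, set $w_{e,t+1}=w_{e,t}\,r_{e,t}/a$. Otherwise set $w_{e,t+1}=w_{e,t}(1-r_{e,t})/(1-a)$.

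Output $q_T$, with $T$ uniform.

The minimum in (3) exists by right-continuity. The mixture is at most $a$ at $q$ and at least $a$ at $q-$, so $\theta$ exists.

**Algorithm S.2 (Infinite families).** Take three disjoint blocks of $n=\lfloor N/3\rfloor$ calibration points.

1. Compute $\hat p_\sigma=\hat p_{\sigma,n}$ from the first block, for each $\sigma\in\Sigma$.
2. Call two scale functions equivalent if their forecasts agree at every point $(X_i,S_i)$ of the second block. Keep one from each class.
3. Run Algorithm S.1 on the third block, with the retained forecasts held fixed.

## S.2 Guarantees for the Mixture

We use the standard inequalities $(\sqrt u-\sqrt v)^2\le\mathrm{kl}(u\|v)\le(u-v)^2/(v(1-v))$.

**Proof of Proposition 5.** Since $N\alpha>4\log3$, we have $0<b<a<\alpha$. Define
$$L(u,r)=u\log\frac ra+(1-u)\log\frac{1-r}{1-a}=\mathrm{kl}(u\|a)-\mathrm{kl}(u\|r).$$
This is affine in $u$. Step 3 multiplies $w_{e,t}$ by $e^{L(B_t,r_{e,t})}$, and by step 2 the weights always sum to one.

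To handle the endpoints, put $\tilde r_{e,t}=r_{e,t}$ if $0<q_t(X_t)<\infty$. Put $\tilde r_{e,t}=p_{e,t}(X_t,0)$ if $q_t(X_t)=0$, and $\tilde r_{e,t}=p_{e,t}(X_t,\infty-)$ if $q_t(X_t)=\infty$. At threshold $0$ we have $B_t=1$ almost surely and $r\ge\tilde r$. At threshold $\infty$ we have $B_t=0$ and $r\le\tilde r$. Hence $L(B_t,\tilde r)\le L(B_t,r)$ in all cases. As $w_{e,N+1}\le1$, almost surely
$$\sum_{t=1}^NL(B_t,\tilde r_{e,t})\le\log(1/w_{e,1})\qquad\text{for every }e. \tag{5}$$

*Global coverage.* Let $\bar B=N^{-1}\sum_tB_t$. For the guards, (5) reads $L(\bar B,\alpha)\le h^2$ and $L(\bar B,b)\le h^2$. The function $L(\cdot,\alpha)$ is strictly increasing, and $L(\alpha,\alpha)=\mathrm{kl}(\alpha\|a)\ge h^2$. The function $L(\cdot,b)$ is strictly decreasing, and $L(b,b)\ge h^2$. Therefore
$$b\le\bar B\le\alpha\quad\text{almost surely.} \tag{6}$$
Since $q_t$ is independent of $Z_t$, we have $\mathbb P(S>\hat q(X))=\mathbb E\bar B$. This proves the first claim.

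*PAC coverage.* Let $\beta_t=\mathbb E[B_t\mid Z_1,\dots,Z_{t-1}]$. The calibration-conditional miscoverage is $\bar\beta=N^{-1}\sum_t\beta_t$. For $\lambda\ge0$, the product
$$\prod_{t=1}^N\frac{e^{-\lambda B_t}}{1-\beta_t(1-e^{-\lambda})}$$
has expectation one. On the event $\bar\beta\ge\alpha'$, (6) and the AM–GM inequality show that it is at least $e^{-\lambda N\alpha}(1-\alpha'+\alpha'e^{-\lambda})^{-N}$. The maximum of this expression over $\lambda$ is $e^{N\mathrm{kl}(\alpha\|\alpha')}$. Markov's inequality proves the second claim.

*Local coverage.* Let $m_t=m(X_t,q_t(X_t))$, which is the mean of $B_t$ given $X_t$ and the past. The same information determines $\tilde r_{j,t}$. Continuity of $m(x,\cdot)$ and convexity of $\mathrm{kl}$ in its second argument give
$$\mathrm{kl}(m_t\|\tilde r_{j,t})\le\sup_{q\ge0}\mathrm{kl}\big(m(X_t,q)\|p_{j,t}(X_t,q)\big).$$
Taking expectations in (5) therefore yields
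$$\frac1N\sum_t\mathbb E\,\mathrm{kl}(m_t\|a)\le\frac1N\sum_t\mathbb ED(p_{j,t})+\frac{\log(3M)}N .$$
Replacing $a$ by $\alpha$ on the left turns it into $\mathbb EK(\hat q)$. By (6), this adds
$$-L(\mathbb E\bar B,\alpha)\le-L(b,\alpha)\le\mathrm{kl}(b\|\alpha)\le\frac{(4h\sqrt\alpha)^2}{\alpha(1-\alpha)}\le32h^2 .$$
Since $33\log3<37$, the third claim follows. ∎

## S.3 Conformal p-Values and Mutual Information

The proof of Theorem 4 has four parts:

- We reduce to a uniformly distributed score.
- We control the empirical measure on all intervals.
- At a fixed input, we absorb the sampling error into the slack of data processing.
- We average over inputs, which controls large likelihood ratios.

### S.3.1 Reduction to uniform scores

We may assume $I(\sigma)<\infty$. Let $R=S/\sigma(X)$, $G(r)=\mathbb P(R>r)$ and $U=G(R)$, and define $U_1,\dots,U_n$ likewise. These variables are uniform. For almost every $x$, the law $Q_x$ of $U$ given $X=x$ has a density $f_x$. By data processing, $H_x=\int_0^1f_x\log f_x$ satisfies $\mathbb EH_X\le I(\sigma)$.

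Put $\nu=n+2$, and define
$$F_x(u)=Q_x[0,u],\qquad\hat F(u)=\frac{1+\#\{i:U_i\le u\}}\nu,\qquad\hat\Phi_x(u)=\mathrm{kl}\big(F_x(u)\|\hat F(u)\big).$$
For $r=q/\sigma(x)$ and $u=G(r)$, we have $\{U<u\}\subseteq\{R>r\}\subseteq\{U\le u\}$. Thus $m(x,q)=F_x(u)$, and $\hat p_{\sigma,n}(x,q)$ lies between $\hat F(u-)$ and $\hat F(u)$. Since $F_x$ is continuous,
$$D(\hat p_{\sigma,n})\le\mathbb E_X\sup_{u\in[0,1]}\hat\Phi_X(u). \tag{7}$$
Also $\hat\Phi_x\le\log\nu$, because $\hat F$ takes values in $[1/\nu,1-1/\nu]$.

### S.3.2 Control on intervals

Let $\hat P=(\delta_0+\delta_1+\sum_i\delta_{U_i})/\nu$, so that $\hat F(u)=\hat P[0,u]$ for $u<1$. Let $\tau=c_0(\log\nu)/\nu$ for a large absolute constant $c_0\ge1$. If $\tau>1/42$, the bound $\hat\Phi_x\le\log\nu$ already proves the theorem. Assume $\tau\le1/42$.

Let $\mathcal E$ be the event that
$$\big|\hat P(J)-|J|\big|\le\sqrt{\tau|J|}+\tau\qquad\text{for all intervals }J\subseteq[0,1]. \tag{8}$$
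For $c_0$ large enough, $\mathbb P(\mathcal E^c)\le1/\nu$. To see this, apply Bernstein's inequality and a union bound to the at most $\nu^2$ intervals whose endpoints are multiples of $1/\nu$. Any interval lies between two such intervals, possibly empty, whose lengths are within $2/\nu$ of its own. Finally, $\hat P$ is within $2/\nu$ of the empirical measure on every set.

### S.3.3 The bound at a fixed input

Fix $x$ and work on $\mathcal E$. Let $\mathcal U=[16\tau,1-16\tau]$. For $u\in\mathcal U$, let $k_u$ be the probability density equal to $Q_x(A)/|A|$ on each of the two cells $A=[0,u]$ and $A=(u,1]$. Put
$$\Phi(u)=\mathrm{kl}(F_x(u)\|u),\qquad\Delta_u=H_x-\Phi(u),\qquad\Gamma_x=\sup_{u\in\mathcal U}\|k_u\|_\infty .$$
The slack $\Delta_u$ is itself a Kullback–Leibler divergence, so it dominates the squared Hellinger distance:
$$\Delta_u=\int f_x\log\frac{f_x}{k_u}\ge\int\big(\sqrt{f_x}-\sqrt{k_u}\big)^2. \tag{9}$$
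Let $v$ be the smallest minimizer of $\Delta_u$ on $\mathcal U$. It depends on $x$ but not on the sample.

*Linearization.* For either cell $A$, let $z_A=\hat P(A)/|A|-1$. By (8), $|z_A|\le\frac54\sqrt{\tau/|A|}\le\frac12$. Using $-\log(1+z)\le-z+z^2$ for $z\ge-\frac12$, we get
$$\hat\Phi_x(u)=\Phi(u)-\sum_AQ_x(A)\log(1+z_A)\le H_x-\Delta_u+(1-\hat Pk_u)+4\Gamma_x\tau, \tag{10}$$
where $\hat Pk=\int k\,d\hat P$.

*Absorbing the linear term.* Let $g=k_u-k_v$. By (9) and $\Delta_v\le\Delta_u$,
$$\int g^2\le4\Gamma_x\int\big(\sqrt{k_u}-\sqrt{k_v}\big)^2\le8\Gamma_x(\Delta_u+\Delta_v)\le16\Gamma_x\Delta_u .$$
The function $g$ has integral zero, is bounded by $\Gamma_x$, and is constant on each of at most three intervals. So (8) and Cauchy–Schwarz give
$$-\hat Pg\le\sqrt{3\tau\textstyle\int g^2}+3\Gamma_x\tau\le\sqrt{48\Gamma_x\tau\Delta_u}+3\Gamma_x\tau\le\Delta_u+15\Gamma_x\tau .$$
Substituting in (10), the slack cancels:
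$$\sup_{u\in\mathcal U}\hat\Phi_x(u)\le H_x+(1-\hat Pk_v)+19\Gamma_x\tau. \tag{11}$$

*Extreme thresholds.* For $u<16\tau$, (8) gives $\hat F(u)\le21\tau\le\frac12$. Therefore
$$\hat\Phi_x(u)\le F_x(u)\log\nu-\log(1-\hat F(u))\le Q_x(\mathcal U^c)\log\nu+42\tau. \tag{12}$$
The final bound also holds for $u>1-16\tau$, by symmetry. Since $\hat\Phi_x\ge0$, its supremum over $[0,1]$ is at most the sum of the right sides of (11) and (12).

### S.3.4 Averaging

Because $k_v$ is a density that does not depend on the sample, $\mathbb E\hat Pk_v\ge n/\nu$. Also $\hat Pk_v\le\Gamma_x$. Hence
$$\mathbb E\big[(1-\hat Pk_v)\mathbf 1_{\mathcal E}\big]\le(2+\Gamma_x)/\nu .$$
The event $\mathcal E^c$ contributes at most $(\log\nu)/\nu$. Taking the expectation over the sample, we obtain
$$\mathbb E\sup_u\hat\Phi_x(u)\le H_x+C\tau(1+\Gamma_x)+Q_x(\mathcal U^c)\log\nu .$$

The laws $Q_X$ average to the uniform law, so $\mathbb EQ_X(\mathcal U^c)=32\tau$. Moreover,
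$$\Gamma_x\le\int\Big(\frac1{\max(w,16\tau)}+\frac1{\max(1-w,16\tau)}\Big)\,Q_x(dw),$$
since $\max(w,16\tau)\le u$ whenever $w\le u\in\mathcal U$, and similarly for the upper cell. Thus $\mathbb E\Gamma_X\le2(1+\log\nu)$. With (7), this gives $\mathbb ED(\hat p_{\sigma,n})\le I(\sigma)+C\tau\log\nu$ and proves Theorem 4. ∎

**Proof of Theorem 6.** Insert Theorem 4 into the third claim of Proposition 5, and use
$$\sum_{t=1}^N\frac{\log^2(t+1)}{t+1}\le\log^3(N+1).$$
The coverage statements follow from the first two claims and Pinsker's inequality. ∎

## S.4 Continuous Families

Unlike the mutual information, the error $D$ is stable under small changes of the forecast.

**Lemma S.1.** *Let $p,p'$ be forecasts with values in $[1/\nu,1-1/\nu]$, and let $\epsilon=\mathbb P(p(X,S)\ne p'(X,S))$. Then*
$$D(p')\le D(p)+2\epsilon\log\nu+1/\nu .$$

*Proof.* Let $\varphi(z)=z\log(e\nu/z)$, which is increasing and concave on $[0,1]$. Fix $x$. Let $\epsilon_x$ be the conditional disagreement probability, and let $D_x=\sup_q\mathrm{kl}(m(x,q)\|p(x,q))$. Fix $q$, and write $u=m(x,q)$ and $v=p'(x,q)$. We claim that
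$$\mathrm{kl}(u\|v)\le D_x+\varphi(\epsilon_x). \tag{13}$$

Suppose $u>v$. The function $\mathrm{kl}_+(u\|v)=\mathrm{kl}(u\|v)\mathbf 1\{u>v\}$ is non-decreasing in $u$ and non-increasing in $v$. Its derivative in $u$ is at most $\log\nu-\log(1-u)$. Integrating gives
$$\mathrm{kl}(u\|v)\le\mathrm{kl}_+(u-z\|v)+\varphi(z)\qquad(0\le z\le u).$$
If $u\le\epsilon_x$, take $z=u$ to obtain (13).

Otherwise take $z\in(\epsilon_x,u)$. By continuity, some interval $(q,q'']$ has conditional probability $z$. It contains a point $q'$ at which the two forecasts agree. There $p(x,q')\le v$ and $m(x,q')\ge u-z$, so $\mathrm{kl}_+(u-z\|v)\le D_x$. Letting $z\downarrow\epsilon_x$ proves (13). The case $u<v$ is symmetric, using an interval to the left of $q$.

Finally, the tangent to $\varphi$ at $1/\nu$ gives $\varphi(z)\le2z\log\nu+1/\nu$. Take the supremum over $q$ in (13) and average over $x$. ∎

We also use the following standard result.

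**ε-net theorem [28].** *Suppose a class of sets has at most $k$ traces on any $2n$ points. For $z\ge8/n$, the probability that some set of measure greater than $z$ contains none of $n$ i.i.d. points is at most $2k\,2^{-nz/2}$.*

**Proof of Theorem 7.** The equivalence class of $\sigma$ is determined by the ordering it induces on the first two blocks. So at most $\Pi(N)$ forecasts are retained. Since $n\alpha\ge5$, Proposition 5 applies conditionally on those blocks and gives the coverage statements.

Fix $\sigma^\circ\in\Sigma$, and let $\sigma'$ be the representative of its class. Given the first block, consider the sets
$$E_\sigma=\{(x,s):\hat p_\sigma(x,s)\ne\hat p_{\sigma^\circ}(x,s)\},\qquad\sigma\in\Sigma .$$
They have at most $\Pi(3n)\le\Pi(N)$ traces on any $2n$ points, and $E_{\sigma'}$ contains no point of the second block. Integrating the ε-net bound shows that the expected measure of $E_{\sigma'}$ is at most $C\log(2\Pi(N))/n$. Lemma S.1 and Theorem 4 now give
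$$\mathbb ED(\hat p_{\sigma'})\le I(\sigma^\circ)+C\,\frac{\log N\cdot\log(N\Pi(N))}N .$$
By Proposition 5, $\mathbb EK(\hat q)\le\mathbb ED(\hat p_{\sigma'})+(\log\Pi(N)+37)/n$. Take the infimum over $\sigma^\circ$. ∎

## S.5 Results for Arbitrary Procedures

### S.5.1 Proof of Proposition 1

Let $u=\mathbb P(S>\hat q(X)\mid X\in\omega)$. Jensen's inequality gives $\rho\,\mathrm{kl}(u\|\alpha)\le\varepsilon$. If $u>\alpha$, then $\mathrm{kl}(u\|\alpha)\ge(u-\alpha)^2/(2u)$. Solving this quadratic inequality for $u-\alpha$ proves the claim. ∎

### S.5.2 Proof of Proposition 2

Let $X$ be uniform on $[0,1]$, and take $\sigma_1(x)=1$ and $\sigma_2(x)=e^{\gamma x}$ with $\gamma>0$. Given numbers $A_1,\dots,A_H$, let $\xi=A_W+\zeta$. Here $W$ is uniform on $\{1,\dots,H\}$, $\zeta$ has the Cantor distribution, and $X,W,\zeta$ are independent. In scenario $j$, let $S=\sigma_j(X)e^\xi$.

Then $I(\sigma_j)=0$. The logarithm of the other score is $\xi\pm\gamma X$. Its marginal law is absolutely continuous, while all its conditional laws are singular. Its mutual information with $X$ is therefore infinite.

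Now draw $A_1,\dots,A_H$ independently and uniformly from $[0,1]$. Except with probability at most $N^2/H$, the indices $W_i$ are distinct, and then the $A_{W_i}$ are independent uniforms. Shifting one such variable by at most $\gamma$ changes its law by at most $\gamma$ in total variation. So the averaged laws of the data in the two scenarios are within $N^2/H+N\gamma$. Choose $H$ and $\gamma$ to make this at most $2\eta$. The average error probability of any selection method is then at least $1/2-\eta$, and some scenario and choice of $A$ attain this. ∎

### S.5.3 Proof of Proposition 3

Let $Q(u,v)$ spread masses $1-u$, $u-v$ and $v$ uniformly over $(0,1)$, $(1,2)$ and $(2,3)$. Let $X$ be uniform on $H=(N+1)^2$ points. Mark each point independently with probability $\lambda=(6N\alpha)^{-1/2}\le1/2$.

At unmarked points, $S$ has law $Q(\alpha,\alpha)$. At marked points, it has law $Q(\alpha,0)$ in scenario 1 and $Q(2\alpha,\alpha)$ in scenario 2. For every marking, the rule $q\equiv j$ has $K=0$ in scenario $j$.

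At a marked point, a threshold of at least $3/2$ has miscoverage at most $\alpha/2$ in scenario 1. A smaller threshold has miscoverage at least $3\alpha/2$ in scenario 2. Either error costs at least $(\sqrt{3/2}-1)^2\alpha\ge\alpha/20$.

With probability at least $1/2$, the $N$ calibration inputs and the test input are distinct. Condition on such inputs. The test mark is then independent of the data, and the $S_i$ are i.i.d. from $Q(\alpha,\alpha-\lambda\alpha)$ or $Q(\alpha+\lambda\alpha,\alpha)$. The $\chi^2$ divergence of the first law from the second is
$$\frac{\lambda^2\alpha^2}{1-\alpha-\lambda\alpha}+\lambda^2\alpha\le3\lambda^2\alpha=\frac1{2N}.$$
By Pinsker's inequality, the two laws of the sample are within $1/2$ in total variation. Averaged over the scenarios, the threshold is therefore on the wrong side of $3/2$ with probability at least $1/4$. The average risk is at least
$$\frac12\cdot\lambda\cdot\frac14\cdot\frac\alpha{20}\ge\frac1{400}\sqrt{\alpha/N}.$$
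Some scenario and marking attain this value. ∎

### S.5.4 Proof of Theorem 8

*The noise.* Let $\kappa=\alpha(1-\alpha)$ and $\psi(t)=\max\{(1-\alpha)t,-\alpha t\}$. Let $\xi$ have the asymmetric Laplace density $f=\kappa e^{-\psi}$, and put $G(t)=\mathbb P(\xi>t)$. Then $G(0)=\alpha$ and $G'(0)=-\kappa$.

The divergence of the law of $\xi+t$ from that of $\xi$ is $\mathcal D(t)=\mathbb E[\psi(\xi+t)-\psi(\xi)]$, and $\mathcal D'(t)=G(-t)-\alpha$. Thus both $\mathcal D(t)$ and $\mathrm{kl}(G(t)\|\alpha)$ are asymptotic to $\kappa t^2/2$ as $t\to0$. Set $\beta=\eta/3$, and choose $t_0>0$ such that, for $|t|\le t_0$,
$$\mathcal D(t)\le(1+\beta)\kappa t^2/2,\qquad\mathrm{kl}(G(t)\|\alpha)\ge(1-\beta)\kappa t^2/2 .$$
Define $\gamma,\gamma'\ge0$ by
$$\kappa\gamma^2/2=(1-2\beta)(\log M)/N,\qquad\kappa\gamma'^2/2=(1-\beta)\iota .$$
Choose $c_1$ small enough to ensure $2(\gamma+\gamma')\le t_0$.

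*The distributions.* Let $X=(V,W)$ be uniform on $\{\pm1\}^M\times\{1,\dots,H\}$, where $H\ge N/\beta$. Take $\sigma_j(X)=e^{\gamma V_j}$. For $J\le M$ and $\theta\in\{\pm1\}^H$, let
$$\log S=\gamma V_J+\gamma'\theta_W+\xi,$$
with $\xi$ independent of $X$. Mutual information is at most the mean divergence of the conditional laws from any fixed law. Therefore $I(\sigma_J)\le\max\mathcal D(\pm\gamma')\le\iota$. We bound the average risk when $J$ and $\theta$ are independent and uniform.

*Reduction to squared error.* The loss at $X$ is $\mathrm{kl}(G(t)\|\alpha)$, where $t=\log\hat q(X)-\gamma V_J-\gamma'\theta_W$. It increases with $|t|$ on each side of zero. Clipping $\log\hat q(X)$ to $[-\gamma-\gamma',\gamma+\gamma']$ can thus only reduce it, and ensures $|t|\le t_0$.

Let $\mathcal G$ contain the calibration data, the test input, the procedure's randomness, and the signs $\theta_{W_1},\dots,\theta_{W_N}$. Let $\pi$ be the posterior of $J$ given $\mathcal G$. It does not depend on the test input, so
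$$\mathbb E\operatorname{Var}(V_J\mid\mathcal G)=1-\mathbb E\Big(\sum_j\pi_jV_j\Big)^2=1-\mathbb E\sum_j\pi_j^2=1-\mathbb E\pi_J .$$
With probability at least $1-\beta$, the test index $W$ is new. In that case $\theta_W$ is conditionally uniform and independent of $J$. Otherwise it is known. Consequently
$$\mathbb EK(\hat q)\ge(1-\beta)\frac\kappa2\Big[\gamma^2(1-\mathbb E\pi_J)+(1-\beta)\gamma'^2\Big]. \tag{14}$$

*The index cannot be recovered.* If $M=1$, then $\gamma=0$ and (14) suffices. For $M\ge2$ we use Wolfowitz's strong converse argument [29]. Let $T_i=\log S_i-\gamma'\theta_{W_i}$ and
$$\Lambda_j=\prod_{i=1}^N\frac{f(T_i-\gamma V_{i,j})}{f(T_i)} .$$
This is the likelihood ratio of $J=j$ against the law $\mathbb P_0$ under which the $T_i$ are pure noise. For any $\lambda>0$,
$$\mathbb E\big[\pi_J\mathbf 1\{\Lambda_J\le\lambda\}\big]=\frac1M\sum_j\mathbb E_0\big[\Lambda_j\pi_j\mathbf 1\{\Lambda_j\le\lambda\}\big]\le\frac\lambda M .$$
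Given $J$, the variable $\log\Lambda_J$ is a sum of $N$ independent terms bounded by $\gamma$ in absolute value. Its mean is at most $(1+\beta)(1-2\beta)\log M\le(1-\beta)\log M$. Its variance is at most $N\gamma^2\le2(\log M)/\kappa$. Taking $\lambda=M^{1-\beta/2}$ and applying Chebyshev's inequality gives
$$\mathbb E\pi_J\le M^{-\beta/2}+\frac8{\kappa\beta^2\log M}.$$
Hence $(\log M)\,\mathbb E\pi_J\le c_2$, where $c_2$ depends only on $\alpha$ and $\eta$. Substituting in (14),
$$\mathbb EK(\hat q)\ge(1-3\beta)\Big(\iota+\frac{\log M}N\Big)-\frac{c_2}N .$$
Some choice of $(J,\theta)$ attains at least this average. ∎
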